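# The Price of Finite Order in Exact Estimation of Parameters of Perturbed LRE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging recovers the parameters of a perturbed linear regression equation (LRE) exactly, with an error of order $1/t$. We determine how far an estimator with $m$ states can improve this rate, uniformly over bounded disturbances with no frequencies below a known $\omega_0$. With unlimited memory the best exponential rate is $\omega_0/2$. We prove that no estimator given by finitely many locally Lipschitz differential equations attains it: with $m$ states, at least the fraction $1/(80m)$ of the exponent is lost. For linear time-varying estimators the least possible loss is $(1+o(1))(\ln m)/m$, and an explicit law matches it. For linear estimators with one state the best worst-case error is asymptotically $\pi/(2\omega_0t)$. The lower bounds also apply to state observers.

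## I. Preliminaries

A frequency $\omega_0>0$ is fixed throughout.

**Definition 1.** A bounded continuous function $d:\mathbb R\to\mathbb R$ is *high-pass* ($d\in\mathcal H$) if $\int\psi(s)d(s)\,ds=0$ for every $\psi\in L_1(\mathbb R)$ whose Fourier transform vanishes for $|\omega|\ge\omega_0$.

The space $\mathcal H$ is shift-invariant. It contains $\operatorname{Re}\int e^{\mathrm i\omega s}\mu(d\omega)$ for every finite complex measure $\mu$ on $\{|\omega|\ge\omega_0\}$, and in particular all finite sums of sinusoids with such frequencies. By Bohr's inequality [1], [2], each $d\in\mathcal H$ has a primitive $d_1\in\mathcal H$ with
$$\|d_1\|\le\frac{\pi}{2\omega_0}\|d\|.\tag{1}$$

**Definition 2.** A *law of order $m$* with scalar input $\vartheta$ is a system
$$\dot\xi=f(t,\xi,\vartheta),\qquad \hat\theta=g(t,\xi,\vartheta),\qquad \xi(0)=\xi_0\in\mathbb R^m,\tag{2}$$
whose solutions exist for all $t\ge0$ for the inputs considered. Here $f$ is piecewise continuous in $t$ and locally Lipschitz in $(\xi,\vartheta)$, uniformly on bounded time intervals. The map $g$ is arbitrary. The law is *linear* if $f=A(t)\xi+B(t)\vartheta$ and $g=C(t)\xi+D(t)\vartheta$.

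We assume neither stability nor any bound on the growth of the gains.

**Notation.** $\|\cdot\|$ is the supremum norm on $\mathbb R$, $\tilde\theta=\hat\theta-\theta$, $\mathbb C_+=\{\operatorname{Re}z>0\}$, and $\mathbb B^N$ is the closed Euclidean unit ball in $\mathbb R^N$.

## II. Introduction

Consider the LRE
$$y(t)=\varphi^{\rm T}(t)\theta+w(t)\tag{3}$$
with known regressor $\varphi$, unknown constant vector $\theta$ and perturbation $w$. Dynamic regressor extension and mixing (DREM) [3] converts (3) into scalar equations $\mathcal Y_i=\Delta\theta_i+\mathcal W_i$. Suppose that $\Delta$ is bounded away from zero from some instant on, and call that instant $t=0$. Dividing by $\Delta$ and dropping the index gives
$$\vartheta(t)=\theta+d(t),\qquad \vartheta=\Delta^{-1}\mathcal Y_i,\quad d=\Delta^{-1}\mathcal W_i.\tag{4}$$

Glushchenko and Lastochkin [4] proposed the averaging law
$$\dot{\hat\theta}=-\frac{\hat\theta-\vartheta}{t+k},\qquad k>0,\tag{5}$$
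with $\Delta^{-1}$ generated by an auxiliary filter. If $d$ and its primitive are bounded, then $\tilde\theta=O(1/t)$. They name faster convergence as the next problem. Their later estimators weaken the required independence of regressor and perturbation, by instrumental variables [5] or by annihilators [6]. The laws of [6] use sliding windows and converge exponentially to an adjustable neighborhood of $\theta$.

Much faster averaging is possible when the whole record is stored. Tapered averages of quasiperiodic signals converge superpolynomially under suitable regularity and nonresonance conditions [7]. For high-pass disturbances, the classical extremal theory of Dolph [8] and Logan [2] gives the optimal exponent $\omega_0/2$. These averages reweight the entire past whenever the horizon changes, so they do not directly give laws of the form (2).

A few staggered accumulators can keep a tail average available at all times [9]. In the opposite direction, memory lower bounds are known for online convolution with continuous state maps [10] and for predictors built from fixed filters [11]. We know of no earlier bound relating the order of an estimator to its convergence exponent in (4). This paper proves such bounds. They are asymptotically sharp for linear laws, and sharp up to a logarithmic factor for all laws (2).

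## III. Problem Statement

A pair $(\theta,d)$ in (4) is *admissible* if

**A1.** $|\theta|\le1$ and $\|d\|\le1$;

**A2.** $d\in\mathcal H$.

The worst-case error of a law is
$$\mathcal E(t)=\sup\{|\tilde\theta(t)|:(\theta,d)\text{ is admissible}\}.$$
The law *has rate $\rho$* if $\mathcal E(t)=O(e^{-\rho t})$ as $t\to\infty$. Its design may use $\omega_0$. We ask which rates are possible at order $m$.

**Remark 1.** By (1), admissible disturbances have bounded primitives, as [4] requires. That requirement alone permits nothing faster than $1/t$. Indeed, take $\theta=\pm1/T$, with $d=-\theta$ on $[0,T]$ and $d=0$ afterwards. Both primitives are bounded by $1$, and both records vanish on $[0,T]$.

Condition A2 covers the harmonic disturbances that motivate [4], without limiting the number of harmonics. Like the averaging condition of [4], it is imposed on the disturbance in (4).

**Remark 2.** For $\varphi\equiv1$, equation (3) already has the form (4). Our lower bounds therefore apply to estimators for (3) whether or not they use DREM. Only states driven by $y$ count towards $m$. Clocks and filters of $\varphi$ are absorbed in the time dependence of (2).

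**Remark 3.** The benchmark $\omega_0/2$ can also be read off from the Appendix. By Lemma 1, the constant $e^{-\omega_0t/2}$ coincides on $[0,t]$ with an admissible disturbance. Hence every causal estimator has $\mathcal E(t)\ge e^{-\omega_0t/2}$. By (A10), a window applied to the stored record has error $O(t^2e^{-\omega_0t/2})$.

## IV. Main Result

The first theorem excludes the benchmark rate at every finite order.

**Theorem 1.** *If a law of order $m\ge1$, linear or not, has rate $\rho$, then*
$$\rho\le\frac{\omega_0}{2}\Big(1-\frac1{80m}\Big).\tag{6}$$

All four theorems of this section are proved in the Appendix.

The idea is to examine the state at a single instant. We construct $8m$ directions in the space of past inputs, each of which must be resolved at a different later time. A nearly optimal rate forces every set of inputs with a common state to be thin in all these directions. Gromov's waist inequality [12], [13] forbids this for a continuous map into $\mathbb R^m$. Topological obstructions to continuous encoding are familiar from the theory of nonlinear widths [14].

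For linear laws the loss is larger by a logarithmic factor.

**Theorem 2.** *There are absolute constants $c_0,\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, every linear law with rate $(1-\varepsilon)\omega_0/2$ has order*
$$m\ge\frac1\varepsilon\Big(\ln\frac1\varepsilon-c_0\ln^{2/3}\frac1\varepsilon\Big).\tag{7}$$

Here we compare the weighting kernels of the law at many horizons later than $t$. On $[0,t]$ they span at most $m$ dimensions, which makes the Wronskian of their transforms small. A nearly optimal rate separates the logarithmic derivatives of these transforms, which makes the Wronskian large. Estimating a Wronskian in two ways is a device from value distribution theory [15].

The bound (7) is matched by combining staggered accumulators, in the spirit of [9], with a classical window of Kaiser type [16]. For $\ell>0$ put
$$\psi_\ell(s)=\frac{\cosh\big(\omega_0\sqrt{s(\ell-s)}\big)-1}{s(\ell-s)},\qquad \kappa_\ell(s)=\frac{\psi_\ell(s)}{\int_0^\ell\psi_\ell}.$$
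For $m\ge2$, $0<\delta<1$ and $k=0,1,\dots$ define
$$\tau_k=m^{k/(m-1)},\qquad \ell_k=(1-\delta)(1-1/m)\tau_k,\qquad s_k=\tau_k-\ell_k.$$
The law has $m$ scalar registers. Cycle $k$ erases, loads and then displays the register $\xi^{(j)}$ with $j=k\bmod m$:
$$\begin{aligned}
\dot\xi^{(j)}&=-\tfrac{\omega_0}{2\delta}\,\xi^{(j)}, && t\in[\tau_k/m,\,s_k),\\
\dot\xi^{(j)}&=\kappa_{\ell_k}(t-s_k)\,\vartheta(t), && t\in[s_k,\tau_k),\\
\dot\xi^{(j)}&=0,\quad\hat\theta=\xi^{(j)}, && t\in[\tau_k,\tau_{k+1}).
\end{aligned}\tag{8}$$
Successive cycles of one register do not overlap, since $\tau_{k+m}/m=\tau_{k+1}$. Each register is zero before its first cycle, and $\hat\theta=0$ for $t<1$.

**Theorem 3.** *The linear law (8) has order $m$ and bounded coefficients. It has every rate $\rho<(1-\delta)\alpha_m\omega_0/2$, where*
$$\alpha_m=\Big(1-\frac1m\Big)m^{-1/(m-1)}>1-\frac{1+\ln m}{m}.$$

For small $\varepsilon$, the order $m=\lceil\varepsilon^{-1}(\ln\frac1\varepsilon+\ln\ln\frac1\varepsilon+2)\rceil$ gives $\alpha_m>1-\varepsilon$. Since $\delta$ is arbitrary, Theorems 1–3 yield the following.

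**Corollary 1.** *As $\varepsilon\to0$, the least order needed for the rate $(1-\varepsilon)\omega_0/2$*

**S1)** *equals $(1+o(1))\,\varepsilon^{-1}\ln(1/\varepsilon)$ among linear laws;*

**S2)** *lies between $1/(80\varepsilon)$ and $(1+o(1))\,\varepsilon^{-1}\ln(1/\varepsilon)$ among all laws (2).*

Two states already give every rate below $\omega_0/8$. For a linear law, the second state is indispensable.

**Theorem 4.** *Every linear law of order one satisfies*
$$\limsup_{t\to\infty}t\,\mathcal E(t)\ge\frac{\pi}{2\omega_0}.\tag{9}$$
*Equality holds for the law $\dot{\hat\theta}=-(\dot P/P)(\hat\theta-\vartheta)$ with $P(t)=(t+e)\ln(t+e)$.*

For the averaging law (5), $(t+k)\tilde\theta(t)=k\tilde\theta(0)+\int_0^td(s)\,ds$. By (1),
$$\limsup_{t\to\infty} t\,\mathcal E(t)\le\pi/\omega_0+k(1+|\hat\theta(0)|).$$
Thus, as $k\to0$, the law (5) comes within a factor of two of the best linear law of its order.

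## V. Application to State Observation

Consider the following special case of the plants studied in [4]:
$$\dot x=A_px+G_p\theta_p,\qquad y=C_px+d.$$
The matrices are constant, $\theta_p$ is an unknown constant vector, and $y$ is scalar. Assume that some pair $(x_*,\theta_*)$ satisfies $A_px_*+G_p\theta_*=0$ and $C_px_*=1$. The plant simulated in [4, Section VI-C] has such a pair, namely $x_*=(1,0)^{\rm T}$ and $\theta_*=0$.

**Corollary 2.** *Let an observer of the form (2) have input $y$, output $\hat x$ and order $m$. Suppose that $|\hat x-x|=O(e^{-\rho t})$ uniformly over the equilibria $(cx_*,c\theta_*)$ with $|c|\le1$ and over $d\in\mathcal H$ with $\|d\|\le1$. Then (6) holds. If the observer is linear and $\rho=(1-\varepsilon)\omega_0/2$ with $0<\varepsilon<\varepsilon_0$, then (7) holds.*

Indeed, $y=c+d$ at these equilibria, so $C_p\hat x$ estimates $c$ with order $m$ and rate $\rho$.

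## VI. Numerical Illustration

The table evaluates Theorems 1 and 3 as fractions of $\omega_0/2$. Its entries come from the formulas, and no simulation is involved.

| Order $m$ | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Approached by (8) | 0.250 | 0.385 | 0.535 | 0.697 | 0.945 |
| Bound for all laws | 0.9938 | 0.9958 | 0.9975 | 0.9988 | 0.9999 |

The constant $80$ has not been optimized. The bounds do not determine the best exponent at any fixed order $m\ge2$.

## VII. Conclusion

Under bounded high-pass disturbances, the $1/t$ rate of averaging is optimal for linear laws with one state, while two states give exponential convergence. No finite order reaches the exponent available with unlimited memory. The best linear laws of order $m$ lose the fraction $(1+o(1))(\ln m)/m$ of it. Whether nonlinear laws can remove the factor $\ln m$ remains open.

## Appendix

In the proofs of Theorems 1 and 2, time is rescaled so that $\omega_0=2$. The benchmark rate is then $1$. Put
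$$E(z,s)=e^{s(z-1/z)}.$$
Then $E(1,s)=1$. For real $y\ne0$, the function $E(\mathrm iy,s)=e^{\mathrm is(y+1/y)}$ has frequency at least $2$ in modulus.

Say that a function *costs at most $b$* on an interval if it agrees there with some $d\in\mathcal H$ with $\|d\|\le b$. Costs are subadditive.

**Lemma 1.** *Let $0\le t_1<t_2$, and let $\mu$ be a complex measure on $\overline{\mathbb C}_+\setminus\{0\}$ with*
$$b=\int e^{\operatorname{Re}(t_2z-t_1/z)}\,|\mu|(dz)<\infty.$$
*Then $\operatorname{Re}\int E(z,s)\mu(dz)$ costs at most $b$ on $[t_1,t_2]$. In particular, a constant $c$ costs at most $|c|e^{t_2-t_1}$.*

*Proof.* For $s\in[t_1,t_2]$, the function
$$z\mapsto e^{-t_2z+t_1/z}E(z,s)=e^{-(t_2-s)z-(s-t_1)/z}$$
is bounded and analytic in $\mathbb C_+$. It therefore equals the Poisson integral of its boundary values. Let $\Pi_z$ be the Poisson probability measure of $z$, which is a point mass when $\operatorname{Re}z=0$. Then
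$$E(z,s)=e^{t_2z-t_1/z}\int e^{-\mathrm i(t_2y+t_1/y)}E(\mathrm iy,s)\,\Pi_z(dy).$$
Integrating against $\mu$ gives the Fourier integral of a measure on $\{|\omega|\ge2\}$ with total variation at most $b$. For constants, take a point mass at $z=1$. ∎

### Proof of Theorem 1

We use Gromov's Gaussian waist inequality [12], as stated in [13, Theorem 1.1]. If $1\le m\le N$, every continuous map $\mathbb R^N\to\mathbb R^m$ has a fiber $Z$ with
$$\gamma_N(Z+r\mathbb B^N)\ge\gamma_m(r\mathbb B^m)\quad\text{for all }r>0,$$
where $\gamma_N$ is the standard Gaussian measure.

The normal distribution function, applied coordinatewise, is a $1$-Lipschitz homeomorphism onto $(0,1)^N$ that carries $\gamma_N$ to Lebesgue measure. Hence every continuous map $(0,1)^N\to\mathbb R^m$ has a fiber $Z$ with
$$\operatorname{vol}(Z+r\mathbb B^N)\ge c(m)\,r^m,\qquad 0<r\le1,\tag{A1}$$
where $c(m)>0$ depends only on $m$.

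Suppose that $\mathcal E(t)\le Me^{-(1-\varepsilon)t}$ for large $t$. We may assume $\varepsilon\ge0$. Put $N=8m$, let $\sigma\ge1$ be large, and set
$$T_j=(4N+j)\sigma\quad(0\le j\le N),\qquad r=e^{-4\sigma}.$$

*Step 1: test signals.* For $1\le j\le N$ define
$$v_j(s)=\operatorname{Re}\frac1{2\pi\mathrm i}\int_{-\mathrm i\infty}^{\mathrm i\infty}E(z,s)\,\frac{e^{-T_jz+\sigma(z-2)^2}}{1-z}\,dz .$$
Then $v_j\in\mathcal H$ and $\|v_j\|\le e^{4\sigma}$.

For $s\ge0$ the contour can be moved to the right. Indeed, in the strip $0\le\operatorname{Re}z\le2$ the integrand is bounded near $0$ and has Gaussian decay at infinity. Crossing the pole $z=1$ contributes the constant
$$\beta_j=e^{\sigma-T_j}=e^{-T_{j-1}}.$$
We use two new contours, and $|1-z|\ge1$ on both.

The first is the line $\operatorname{Re}z=2$. By Lemma 1, the cost of $v_j-\beta_j$ on $[0,T_j]$ is at most $\frac1{2\pi}\int e^{-\sigma y^2}dy\le1$. Also, $\beta_j$ costs at most $1$ on $[0,T_{j-1}]$.

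The second consists of the rays $\{\mathrm iy:|y|\ge2\}$ and the right half of the circle $|z|=2$. We apply Lemma 1 on $[T_0,T_N]$. On the half-circle, with $x=\operatorname{Re}z\in[0,2]$,
$$\operatorname{Re}\big[(T_N-T_j)z-T_0/z+\sigma(z-2)^2\big]=(T_N-T_j-T_0/4)x+2\sigma x(x-2)\le0 .$$
So the half-circle contributes at most $1$. The rays contribute at most $\frac1\pi\int_2^\infty e^{4-y^2}dy\le\frac1{4\pi}$. The constant contributes at most $\beta_je^{T_N-T_0}\le e^{-3N\sigma}$. Thus $v_j$ agrees on $[T_0,T_N]$ with some $e_j\in\mathcal H$ with $\|e_j\|\le2$.

Put $u_j=v_j-e_j\in\mathcal H$. We have shown that there are $p_j,q_j\in\mathcal H$ such that
$$\begin{aligned}
u_j&=0 &&\text{on }[T_0,T_N], &\|u_j\|&\le3/r,\\
u_j&=p_j &&\text{on }[0,T_{j-1}], &\|p_j\|&\le4,\\
u_j&=\beta_j+q_j &&\text{on }[0,T_j], &\|q_j\|&\le3.
\end{aligned}\tag{A2}$$

*Step 2: inputs with a common state.* For $a\in(0,1)^N$ let
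$$d_a=\frac1{8N}\sum_ja_jp_j,\qquad\text{so that }\|d_a\|\le\tfrac12.$$
Let $\Xi(a)$ be the state $\xi(T_0)$ produced by the input $d_a$. The map $\Xi$ is continuous, because solutions of (2) depend continuously on the input.

Suppose that $\Xi(a)=\Xi(a')$ and put $b=a'-a$. Fix $j$ and assume that $|b_k|\le r$ for all $k<j$. Consider the input
$$\vartheta'=\frac{b_j\beta_j}{8N}+\Big[d_a+\frac1{8N}\Big(\sum_{k<j}b_ku_k+b_jq_j+\sum_{k>j}b_kp_k\Big)\Big].$$
By (A2), the bracket belongs to $\mathcal H$ and has norm at most $1$. So $\vartheta'$ is admissible, with parameter $b_j\beta_j/(8N)$.

On $[0,T_j]$ we have $\vartheta'=d_a+\frac1{8N}\sum_kb_ku_k$. Therefore $\vartheta'=d_{a'}$ on $[0,T_0]$ and $\vartheta'=d_a$ on $[T_0,T_j]$. The inputs $\vartheta'$ and $d_a$ thus give the same state at $T_0$, and then the same estimate at $T_j$.

The parameter of the input $d_a$ is zero, so $|b_j|\beta_j/(8N)\le2\mathcal E(T_j)$. Since $T_j\le5N\sigma$,
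$$|b_j|\le r_1:=16NM\,e^{-(1-5N\varepsilon)\sigma}.\tag{A3}$$

*Step 3: the volume near a fiber.* Partition $\mathbb R^N$ into grid cubes of side $r$, and let $Z$ be a fiber of $\Xi$. Fix the grid intervals of the first $j-1$ coordinates. By (A3), the $j$th coordinates of the corresponding points of $Z$ meet at most $r_1/r+2$ grid intervals. Hence $Z$ meets at most $(r_1/r+2)^N$ cubes, and
$$\operatorname{vol}(Z+r\mathbb B^N)\le(3r_1+6r)^N=O\big(e^{-N(1-5N\varepsilon)\sigma}\big).$$
By (A1), for some fiber this volume is at least $c(m)e^{-N\sigma/2}$. Letting $\sigma\to\infty$ gives $1-5N\varepsilon\le1/2$, that is, $\varepsilon\ge1/(80m)$. ∎

### Proof of Theorem 2

We first need a fact about bounded analytic functions. For $L\ge e$ let
$$\Sigma=\{z:1\le|z|\le L,\ |\arg z|\le\pi/4\}.$$
Let $\mathbb E$ denote the mean over $\Sigma$ with the probability density $(\frac\pi2\ln L)^{-1}|z|^{-2}$ with respect to area.

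**Lemma 2.** *Let $\chi$ be analytic in $\mathbb C_+$, with $|\chi|\le1$ and $|\chi(1)|\ge e^{-Q}$, where $Q>0$. Then:*

*(a) $\mathbb E\operatorname{dist}\big(-\chi'/(Q\chi),[0,1]\big)\le c_1/\ln L$ for an absolute constant $c_1$;*

*(b) $\mathbb E\ln(1/|\chi|)\le8L^2Q$;*

*(c) there is a function $S\ge0$ with $\mathbb ES\le c_LQ$ such that, almost everywhere on $\Sigma$,*
$$|(\chi'/\chi)^{(l)}|\le c_{L,l}\big(Q+S^{2(l+1)/3}\big)\qquad(l\ge1).$$

*Proof.* Factor $\chi$ as a Blaschke product times $e^{-H}$ with $\operatorname{Re}H\ge0$. The Herglotz representation [17] reads
$$H(z)=\mathrm i\gamma+\nu_\infty z+\int\frac{1-\mathrm iyz}{z-\mathrm iy}\,\nu_0(dy),\qquad \nu_\infty+\nu_0(\mathbb R)=\operatorname{Re}H(1),$$
with $\gamma$ real and $\nu_\infty,\nu_0\ge0$.

Give each zero $\zeta$ of $\chi$, counted with multiplicity, the mass $n_\zeta=2\operatorname{Re}\zeta/(1+|\zeta|^2)$. Its Blaschke factor contributes $\operatorname{artanh}n_\zeta\ge n_\zeta$ to $-\ln|\chi(1)|$. Place $\nu_0$ on the imaginary axis and $\nu_\infty$ at infinity. Together these masses form a positive measure $\nu$ of total mass at most $Q$. Logarithmic differentiation gives
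$$-\frac{\chi'(z)}{\chi(z)}=\int \mathcal K(\zeta,z)\,\nu(d\zeta),\qquad \mathcal K(\zeta,z)=\frac{1+|\zeta|^2}{(\zeta-z)(\bar\zeta+z)},\quad \mathcal K(\infty,z)=1.$$

(a) For finite $\zeta$ put $R=\max(1,|\zeta|)$. For $z\in\Sigma$ we have:

- $|\mathcal K-1|=O(|z|/R)$ if $|z|\le R/2$;
- $|\mathcal K|\le6R/|z-\zeta|$ if $R/2<|z|<2R$, because $|\bar\zeta+z|\ge\operatorname{Re}z\ge R/3$;
- $|\mathcal K|\le8R^2/|z|^2$ if $|z|\ge2R$.

Each bound, multiplied by $|z|^{-2}$, has area integral $O(1)$ over its region, uniformly in $\zeta$ and $L$. Hence $\mathbb E\operatorname{dist}(\mathcal K(\zeta,\cdot),[0,1])\le c_1/\ln L$. The distance to $[0,1]$ is convex and vanishes at $0$, and $\nu/Q$ has mass at most one. Jensen's inequality now gives (a).

(b) Map $\mathbb C_+$ to the unit disc by $(z-1)/(z+1)$. The function $\ln(1/|\chi|)$ is nonnegative and superharmonic, so its area integral over the disc is at most $\pi Q$. On $\Sigma$ the Jacobian is $4/|z+1|^4\ge1/(4L^2|z|^2)$. This gives (b).

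(c) If $\operatorname{dist}(\zeta,\Sigma)\ge1/2$, then $\mathcal K(\zeta,\cdot)$ is bounded on the $1/4$-neighborhood of $\Sigma$ by a constant depending only on $L$. By Cauchy's estimates, these $\zeta$ contribute at most $c_{L,l}Q$.

The rest of $\nu$ is carried by zeros whose masses are bounded below in terms of $L$. There are $O_L(Q)$ such zeros, and each contributes $1/(z-\zeta)-1/(z+\bar\zeta)$ to $\chi'/\chi$. The second terms have bounded derivatives on $\Sigma$. Put $S(z)=\sum|z-\zeta|^{-3/2}$, summed over these zeros. Then $\mathbb ES=O_L(Q)$ and $\sum|z-\zeta|^{-l-1}\le S^{2(l+1)/3}$. This gives (c). ∎

We now prove the theorem. It suffices to treat a law with $\mathcal E(T)\le Me^{-\rho T}$ for large $T$ and $\rho>1-\varepsilon$. The case of equality follows because the right side of (7) is continuous in $\varepsilon$.

*Step 1: kernels.* Let $X$ be a fundamental matrix of $\dot\xi=A(t)\xi$. The estimate at time $T$ is a term independent of the input plus $\int\vartheta\,dK_T$, where
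$$K_T(ds)=C(T)X(T)X^{-1}(s)B(s)\mathbf 1_{[0,T]}(s)\,ds+D(T)\delta_T(ds)$$
and $\delta_T$ is the unit mass at $T$. For $T>t$, the restrictions of the measures $K_T$ to $[0,t]$ lie in one space of dimension at most $m$. It is spanned by the entries of $X^{-1}(s)B(s)\,ds$.

The admissible class is symmetric, so $|\int\vartheta\,dK_T-\theta|\le\mathcal E(T)$ on it. Testing with constants and with sinusoids of arbitrary phase gives
$$\Big|\int dK_T-1\Big|\le\mathcal E(T),\qquad\Big|\int e^{\mathrm i\omega s}K_T(ds)\Big|\le\mathcal E(T)\quad(|\omega|\ge\omega_0).\tag{A4}$$
Define
$$F_T(z)=M^{-1}e^{\rho T}\int E(z,s)K_T(ds),\qquad \chi_T(z)=e^{-Tz}F_T(z).$$
The function $\chi_T$ is bounded and analytic in $\mathbb C_+$. By (A4) and the maximum principle, for all large $T$,
$$|\chi_T|\le1,\qquad|\chi_T(1)|\ge e^{-\varepsilon T}.$$

*Step 2: selection of horizons.* Fix a small $\varepsilon$ and put
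$$\lambda=\ln\tfrac1\varepsilon,\quad\eta=\lambda^{-1/3},\quad L=e^{\lambda^{2/3}},\quad\Lambda=\lambda-4\lambda^{2/3},\quad I=\lfloor\Lambda/(\eta\varepsilon)\rfloor.$$
For large $t$ and $1\le j\le I$, let $T_j=te^{j\eta\varepsilon}$, and write $F_j=F_{T_j}$ and $\chi_j=\chi_{T_j}$. Below, $t\to\infty$, and implied constants may depend on $\varepsilon$.

Apply Lemma 2 to each $\chi_j$ with $Q=\varepsilon T_j$. Put $h_j=-\chi_j'/(\varepsilon T_j\chi_j)$, and let $S_j$ be the function from part (c). Three applications of Markov's inequality, each with exceptional probability at most $1/4$, give a point $z_*\in\Sigma$ at which no $\chi_j$ vanishes and
$$\sum_j\operatorname{dist}(h_j,[0,1])\le4c_1\eta^2I,\qquad\sum_j\ln\frac1{|\chi_j|}\le32L^2\varepsilon Ie^\Lambda t,\qquad\sum_jS_j=O(t).\tag{A5}$$

Call $j$ *good* if $\operatorname{dist}(h_j(z_*),[0,1])\le\eta$. At least $(1-4c_1\eta)I$ indices are good. Sort them into residue classes modulo $\lceil1/\eta\rceil+4$, and let $\mathcal J$ be a largest class. Its size $J$ satisfies
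$$J\ge\frac{(1-4c_1\eta)\eta I}{1+5\eta}\ge\frac{\lambda-c_2\lambda^{2/3}}{\varepsilon}\tag{A6}$$
for an absolute constant $c_2$. The point $z_*$ and the set $\mathcal J$ may depend on $t$, but the estimates below are uniform in these choices.

For $j\in\mathcal J$ put
$$x_j=\frac{F_j'(z_*)}{tF_j(z_*)}=e^{j\eta\varepsilon}\big(1-\varepsilon h_j(z_*)\big).$$
These numbers are bounded. If $j<k$ belong to $\mathcal J$, then $(k-j)\eta\ge1+4\eta$. For small $\varepsilon$ it follows that
$$\operatorname{Re}(x_k-x_j)\ge e^{j\eta\varepsilon}\Big[\big(1+(1+4\eta)\varepsilon\big)\big(1-(1+\eta)\varepsilon\big)-1-\eta\varepsilon\Big]\ge\eta\varepsilon.\tag{A7}$$

*Step 3: a lower bound for the Wronskian.* Let
$$\Psi(z)=\det\big[e^{-T_jz}F_j^{(k)}(z)\big]_{0\le k<J,\ j\in\mathcal J}.$$
The quotient $F_j^{(k)}/F_j$ is a universal polynomial in the derivatives $(F_j'/F_j)^{(l)}$. It is homogeneous of weight $k$ when the $l$th derivative has weight $l+1$. Its only term involving no $l\ge1$ is $(F_j'/F_j)^k$.

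By (A5) and Lemma 2(c), $(F_j'/F_j)^{(l)}(z_*)=O(t^{2(l+1)/3})$ for $l\ge1$. Consequently,
$$F_j^{(k)}(z_*)/F_j(z_*)=t^k\big(x_j^k+O(t^{-2/3})\big).$$
By (A7), the Vandermonde determinant of the $x_j$ is bounded away from zero. Using (A5) again, we obtain
$$\ln|\Psi(z_*)|\ge-32L^2\varepsilon Ie^\Lambda t-O(1).\tag{A8}$$

*Step 4: an upper bound for the Wronskian.* If $J\le m$, then (A6) proves the theorem. Assume $J>m$. On the disc $U=\{\operatorname{Re}(1/z)>1/t\}$, whose diameter is $[0,t]$, consider
$$\Omega(z)=z^{J(J-1)}e^{(J-m)t/z}\,\Psi(z).$$

We claim that $\Omega$ is bounded in $U$ for each fixed $t$. The function $\Psi$ is $e^{-z\sum_{\mathcal J}T_j}$ times the Wronskian of the $F_j$. By Step 1, a constant invertible linear change of the $F_j$ turns $J-m$ of them into transforms of measures supported in $[t,T_I]$. This multiplies the Wronskian by a nonzero constant.

Now $z^{2k}\partial_z^kE(z,s)$ is $E(z,s)$ times a polynomial in $z$ and $s$. After row $k$ is multiplied by $z^{2k}$, all entries are therefore bounded in $U$. In the $J-m$ special columns they are bounded by a multiple of $|e^{-t/z}|$. The claim follows.

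On $\partial U\setminus\{0\}$ we have $\operatorname{Re}z=|z|^2/t$, $|z|\le t$ and $|e^{t/z}|=e$. Cauchy's estimates give $|\chi_j^{(l)}(z)|\le l!/(\operatorname{Re}z)^l$. Hence, on this boundary,
$$\big|z^{2k}e^{-T_jz}F_j^{(k)}\big|=\big|z^{2k}(T_j+\partial_z)^k\chi_j\big|\le k!\,(T_j|z|^2+t)^k=O(t^{3k}).$$
So $|\Omega|=O(t^{3I^2})$ there. Since $\Omega$ is bounded, the maximum principle with one exceptional boundary point extends this estimate to $U$.

We have $|z_*|\ge1$ and $\operatorname{Re}(1/z_*)\ge1/(2L)$, so $z_*\in U$ for large $t$. Therefore
$$\ln|\Psi(z_*)|\le-\frac{(J-m)t}{2L}+O(\ln t).\tag{A9}$$

Compare (A8) with (A9), using $\varepsilon I\le\lambda^{4/3}$ and $e^\Lambda=L^{-4}/\varepsilon$. For small $\varepsilon$ and large $t$,
$$J-m\le\frac{64\lambda^{4/3}}{L\varepsilon}+o(1)\le\frac1\varepsilon.$$
Together with (A6), this proves (7). ∎

### Proof of Theorem 3

The function $\psi_\ell$ is entire, of exponential type at most $\omega_0$, and nonnegative on $\mathbb R$. At a real point at distance $x>0$ from $[0,\ell]$, it is at most $\min(\omega_0^2/2,\,2/x^2)$. Its integral outside $[0,\ell]$ is therefore at most $4\omega_0$.

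By the Paley–Wiener theorem and continuity, the Fourier transform of $\psi_\ell$ vanishes for $|\omega|\ge\omega_0$. Integration over $|s-\ell/2|\le1$ shows that $\int_0^\ell\psi_\ell\ge c\,\ell^{-2}e^{\omega_0\ell/2}$ for large $\ell$, with $c=c(\omega_0)>0$. Definition 1 then gives
$$\Big|\int_0^\ell\kappa_\ell(s)\,d(s+s_0)\,ds\Big|=O\big(\ell^2e^{-\omega_0\ell/2}\big)\|d\|,\tag{A10}$$
uniformly in $d\in\mathcal H$ and $s_0\in\mathbb R$.

Fourier inversion gives $\|\psi_\ell\|\le\frac{\omega_0}\pi\int_{\mathbb R}\psi_\ell$. The gains $\kappa_{\ell_k}$ are thus uniformly bounded.

Let $\hat\theta_k$ be the value displayed in cycle $k$, with $\hat\theta_k=0$ for $k<0$. Solving (8) gives
$$\hat\theta_k=e^{-\omega_0(1-1/m)\tau_k/2}\,\hat\theta_{k-m}+\theta+\int_0^{\ell_k}\kappa_{\ell_k}(s)\,d(s+s_k)\,ds .$$
The first coefficient is at most $e^{-\omega_0/4}$, so the $\hat\theta_k$ are uniformly bounded over admissible pairs. That coefficient is also at most $e^{-\omega_0\ell_k/2}$. By (A10),
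$$|\hat\theta_k-\theta|=O\big(\ell_k^2e^{-\omega_0\ell_k/2}\big).$$
For $t\in[\tau_k,\tau_{k+1})$ we have $(1-\delta)\alpha_mt\le\ell_k\le t$, which proves the rate. The inequality for $\alpha_m$ follows from $m^{-1/(m-1)}>1-\frac{\ln m}{m-1}$. ∎

### Proof of Theorem 4

For $m=1$ the kernels have the form $K_t=c(t)b(s)\mathbf 1_{[0,t]}(s)\,ds+D(t)\delta_t$. Put $h=\pi/\omega_0$ and $G(t)=\int_0^tb(s)\,ds$. Suppose that $\limsup t\mathcal E(t)<\beta<h/2$.

Letting $\omega\to\infty$ in (A4) gives $|D(t)|\le\mathcal E(t)$ by the Riemann–Lebesgue lemma. Hence $c(t)G(t)\to1$.

Let $\operatorname{sq}(x)=\operatorname{sign}\sin(\omega_0x)$ and $V(t)=\int_0^tb(s)\operatorname{sq}(t-s)\,ds$. The Fejér means of $s\mapsto\operatorname{sq}(t-s)$ are admissible disturbances that vanish at $s=t$. By dominated convergence, $|c(t)V(t)|\le\mathcal E(t)$. Thus $|V(t)|\le\beta|G(t)|/t$ for large $t$.

Since $V(t)+V(t-h)=G(t)-G(t-h)$, we obtain
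$$|G(t)|\Big(1-\frac\beta t\Big)\le|G(t-h)|\Big(1+\frac\beta{t-h}\Big).$$
Iteration gives $G(t)=O(t^{2\beta/h})=o(t)$.

Put $R_\omega(t)=\int_0^tb(s)e^{-\mathrm i\omega s}ds$. By (A4),
$$\sup_{\omega\ge\omega_0}|R_\omega(t)|\le\frac{2\mathcal E(t)}{|c(t)|}=O\big(|G(t)|/t\big)\to0 .$$
Since $G(t)=O(t)$, the Laplace transform $\hat b$ converges as an improper integral and is analytic in $\mathbb C_+$. Integration by parts gives
$$\hat b(x+\mathrm i\omega)=x\int_0^\infty e^{-xt}R_\omega(t)\,dt\to0\qquad(x\downarrow0),$$
uniformly for $\omega\ge\omega_0$. By Schwarz reflection and the identity theorem, $\hat b\equiv0$. Then $G\equiv0$, which contradicts $c(t)G(t)\to1$. This proves (9).

For the stated law, $P(t)\tilde\theta(t)=P(0)\tilde\theta(0)+\int_0^t\dot P(s)d(s)\,ds$. Integrate by parts twice, using the primitives supplied by (1). Since $\ddot P$ is bounded and $\dddot P$ is integrable,
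$$P(t)\tilde\theta(t)=\dot P(t)d_1(t)+O(1)$$
uniformly over admissible pairs. As $t\dot P/P\to1$ and $t/P\to0$, inequality (1) gives $\limsup t\mathcal E(t)\le\pi/(2\omega_0)$. ∎
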